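\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{corollary}[theorem]{\sc Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{\bf Example}
\numberwithin{equation}{section}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\e{\varepsilon}
\def\bF{\bar F}
\def\bG{\bar G}
\allowdisplaybreaks[1]

\begin{document}

\title[Stability with infinite means]{Stability of queues with infinite-mean inter-arrival times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{GI/GI/$c$ queue, restless queue, Mittag-Leffler queues, infinite mean, stability, traffic intensity, renewal theory, subordinators}
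\subjclass[2020]{Primary: 60K25, 60K05, Secondary: 60G51}

\begin{abstract}
We find necessary and sufficient conditions for the length of a queue to be tight in continuous time when the inter-arrival times have infinite mean. The inter-arrival and service times form independent sequences of positive i.i.d.\ variables, whose laws are otherwise arbitrary. The first-come, first-served queue with finitely many servers is stable exactly when the ratio of the truncated means of the service and inter-arrival times tends to zero. For the restless queue, which is the reflected difference of two renewal processes, we give an explicit and strictly stronger criterion. It shows that a restless Mittag-Leffler queue with both indices in $(0,1)$ never has an equilibrium, however much faster the server is. In both models the only possible equilibrium is the empty queue. The main tool is an exponential bound on the probability that a renewal process has a point shortly before a given time. It holds for every inter-event law on $(0,\infty)$ with absolute constants, and it also gives a short quantitative proof of Kesten's theorem that a driftless subordinator with infinite L\'evy measure does not hit points.
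\end{abstract}
\maketitle

\section{Introduction}

The first question about a queue is whether it is stable. For renewal arrivals with finite mean, the answer has been known since the work of Lindley \cite{Lindley} and of Kiefer and Wolfowitz \cite{KW}. Apart from deterministic boundary cases, the load, which is the mean service time divided by the mean inter-arrival time, has to be smaller than the number of servers. If both means are infinite, the load is undefined.

Butt, Georgiou and Scalas \cite{BGS} asked what should replace it. They were motivated by the heavy-tailed durations between trades in financial markets, and they posed two questions: does the queue empty infinitely often, and does its length have an equilibrium distribution? In their third model, arrivals and service completions are produced by two independent Mittag-Leffler renewal processes with indices $\alpha_1$ and $\alpha_2$. The service clock keeps running when nobody is waiting, so the model is now called the \emph{restless} queue \cite{AC}; in the older literature it is a queue with autonomous service \cite{Borovkov}. For $\alpha_1<\alpha_2$ it is shown in \cite{BGS} that this queue empties infinitely often and that its length vanishes on the scale $t^{\alpha_2}$. Ascione and Caputo \cite{AC} classified five Mittag-Leffler queues, including the usual first-come, first-served one, by their scaling limits. Georgiou, Scalas and Vysotsky \cite{GSV} proved scaling limits and recurrence results for a multiclass restless queue. Neither a scaling limit nor infinitely many visits to zero decides whether the unscaled length has an equilibrium.

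In this article we settle the equilibrium question, for the GI/GI/$c$ queue and for the restless queue, for \emph{all} laws on $(0,\infty)$ of an inter-arrival time $X$ with $\E X=\infty$ and of a service time $Y$. Both criteria are expressed through the truncated means $a(t)=\E(X\wedge t)$ and $b(t)=\E(Y\wedge t)$. For the GI/GI/$c$ queue, the role of the load is played by $\bar\rho=\limsup_{t\to\infty} b(t)/a(t)$. With finitely many servers the queue is stable if and only if $\bar\rho=0$, and with infinitely many if and only if $\bar\rho<\infty$ (Theorem \ref{thm:fifo}). The restless queue is more delicate. Its criterion (Theorem \ref{thm:restless}) compares pairs of time scales, and it depends on the local concentration of the law of $X$ as well as on $a$ and $b$. In particular, the restless Mittag-Leffler queue with $\alpha_1<\alpha_2<1$ is unstable, although its first-come, first-served counterpart is empty with probability tending to one.

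The closest general result that we know is Erickson's test \cite{Erickson} for the drift of a random walk without a mean, and we borrow its use of truncated means. That test decides whether the waiting time of the $n$-th customer of a GI/GI/1 queue is tight. It does not decide stability in continuous time, because customers arrive in bursts and see a very different queue from the one present at a fixed time (Example \ref{ex:erickson}). The number of busy servers in an infinite-server queue is a renewal shot noise. With infinite means, such processes have been studied under regular variation, for instance in \cite{IMM}.

The difficulty in the general case is to understand a renewal process just before a \emph{fixed} time $t$. Transforms only give averages over $t$. Pointwise estimates are subtle even for regularly varying tails, as the strong renewal theorem of Caravenna and Doney \cite{CD} shows. For subordinators the same difficulty appears in Kesten's solution \cite{Kesten} of Chung's problem on the hitting of points, later simplified by Bretagnolle \cite{Bretagnolle} and Andrew \cite{Andrew}. We overcome it with an inequality for the age of an arbitrary renewal process (Theorem \ref{thm:age}), which we have not found in the literature. Its proof combines the classical reversal of increments with an exponential supermartingale, and Kesten's theorem for driftless subordinators follows from it.

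\subsection{Structure of the article:} Section \ref{sec:prelim} defines the two models and collects the renewal facts that we use. The results are stated in Section \ref{sec:results}. The bound on the age is proved in Section \ref{sec:age}. Section \ref{sec:fifo} treats the GI/GI/$c$ queue and Section \ref{sec:restless} the restless queue. Elementary estimates and the verification of the special cases are in Appendices \ref{sec:A} and \ref{sec:B}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Two queueing models}

Let $\{X_i\}_{i\ge1}$ and $\{Y_i\}_{i\ge1}$ be independent i.i.d.\ sequences with laws $F$ and $G$ on $(0,\infty)$ and tails $\bF(t)=\P\{X>t\}$, $\bG(t)=\P\{Y>t\}$. Put $S_0=0$ and
\[
S_n=\sum_{i=1}^nX_i,\qquad N(t)=\max\{n:S_n\le t\},\qquad g_t=S_{N(t)},\qquad A_t=t-g_t .
\]
Thus $g_t$ is the last renewal up to time $t$ and $A_t$ is the \emph{age}. Let $U$ be the renewal measure, with $U(t)=U([0,t])=1+\E N(t)$. The same objects built from the $Y_i$ are denoted by $S'_n$, $N'(t)$, $g'_t$, $A'_t$ and $U'$. When $t$ is fixed we often drop it from the notation. Both queues start empty, and customers arrive at the times $S_1,S_2,\dots$.

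\textbf{The GI/GI/$c$ queue.} There are $c\in\{1,2,\dots,\infty\}$ servers. Customers start service in order of arrival, as soon as a server is free, and customer $n$ needs $Y_n$ units of time. The number of customers in the system at time $t$ is $Q_c(t)$.

\textbf{The restless queue.} At each of the \emph{service epochs} $S'_1,S'_2,\dots$ one customer leaves, if there is one. The queue length is the reflection of $N-N'$, that is
\be\label{eq:L}
L(t)=\max_{0\le y\le t}\big\{(N(t)-N(y))-(N'(t)-N'(y))\big\}.
\ee
With Mittag-Leffler laws $F$ and $G$, this is Model 3 of \cite{BGS}.

We call a queue \emph{stable} if the laws of its length at the times $t\ge0$ form a tight family. Since the length never exceeds $N(t)$, only large times matter.

\subsection{Truncated means and renewal facts}

For $t>0$ define
\[
a(t)=\int_0^t\bF(y)\,dy,\quad b(t)=\int_0^t\bG(y)\,dy,\quad u(t)=\frac t{a(t)},\quad v(t)=\frac t{b(t)},\quad \rho(t)=\frac{b(t)}{a(t)}=\frac{u(t)}{v(t)} .
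\]
Each of $a,b,u,v$ is continuous and non-decreasing, and grows by a factor at most $\lambda$ when its argument is multiplied by $\lambda\ge1$. Also $u(0+)=v(0+)=1$ and $u(\infty)=v(\infty)=\infty$. We use these facts without mention, together with
\be\label{eq:wald}
\bF(t)\le 1/u(t),\qquad u(t)\le U(t)\le 2u(t),
\ee
and their analogues for $G$. The bounds on $U$ are Wald's identity for the steps $X_i\wedge t$; see \cite{Erickson}. By the strong Markov property, an interval $I$ of length $s$ satisfies
\be\label{eq:window}
U(I)\le U(s)\,\P\{I\text{ contains a renewal}\}.
\ee

If $\E X=\infty$, Blackwell's theorem \cite[XI.1]{Feller} gives $U([x,x+h])\to0$ as $x\to\infty$, in both the lattice and the non-lattice case. Since $\P\{y\le A_t\le y+h\}\le\bF(y)\,U([t-y-h,t-y])$, it follows that
\be\label{eq:anti}
\lim_{t\to\infty}\ \sup_{y\ge0}\P\{y\le A_t\le y+h\}=0\qquad\text{for every }h>0.
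\ee
In particular $A_t\to\infty$ in probability.

We also need Kac's moment inequality. If $f\ge0$ and $\E\sum_{n\ge0}f(x+S_n)\le M$ for all $x\ge0$, then
\be\label{eq:kac}
\E\Big(\sum_{n\ge0}f(S_n)\Big)^p\le p!\,M^p,\qquad p=1,2,\dots
\ee
This follows by ordering the $p$ indices and applying the Markov property.

For $0<s\le t$ set
\[
D(s,t)=1-u(s)\bF(t)=\frac{\E(X\wedge s;\,X\le t)}{a(s)},\qquad \kappa(t)=D(t,t)=\frac{\E(X;\,X\le t)}{a(t)} .
\]
The function $\kappa$ takes values in $[0,1]$ and is a local tail index: $tu'(t)/u(t)=\kappa(t)$ for almost every $t$. The next lemma is proved in Appendix \ref{sec:A}.

\begin{lemma}\label{lem:D}
Let $0<s\le t$.
\begin{enumerate}
\item $1-u(s)/u(t)\le D(s,t)\le 2\big(1-u(s)/u(2t)\big)$.
\item $\P\{g_t>s\}\le\P\{X_{N(s)+1}\le t\}\le D(s,t)$.
\item If $D(s,t)\ge\e>0$, then $(s,s+t]$ contains an arrival with probability at least $\frac12e^{-5/\e^2}$.
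\end{enumerate}
\end{lemma}

Finally we record the reversal of increments, a version of the duality lemma \cite[XII.2]{Feller}.

\begin{lemma}\label{lem:rev}
Fix $t$. The list $(t-S_N,t-S_{N-1},\dots,t-S_0)$ has the same law as the list $(A+S_0,A+S_1,\dots,A+S_N)$.
\end{lemma}

\begin{proof}
On $\{N=n\}$ the law of $(X_1,\dots,X_n)$ is $\mathbf 1\{\sum x_i\le t\}\,\bF(t-\sum x_i)\prod F(dx_i)$. It is invariant under reversing the order of the coordinates. This operation preserves $N$ and $A$ and turns one list into the other.
\end{proof}

\section{Results}\label{sec:results}

\subsection{The GI/GI/$c$ queue}

Put $\bar\rho=\limsup_{t\to\infty}\rho(t)\in[0,\infty]$.

\begin{theorem}\label{thm:fifo}
Assume $\E X=\infty$.
\begin{enumerate}
\item For $c<\infty$ the following are equivalent: $Q_c$ is stable; $Q_c(t)$ converges in distribution; $\P\{Q_c(t)=0\}\to1$; $\bar\rho=0$.
\item $Q_\infty$ is stable if and only if $\bar\rho<\infty$.
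\item There is an absolute constant $C$ such that
\begin{align*}
\tfrac14\big(1-e^{-\bar\rho/2}\big)&\le\limsup_{t\to\infty}\P\{Q_1(t)>0\}\le C\bar\rho,\\
(1-e^{-1})\,\bar\rho&\le\limsup_{t\to\infty}\E\, Q_\infty(t)\le C\bar\rho .
\end{align*}
\end{enumerate}
\end{theorem}

With finite means and non-lattice arrivals, the quantities in part (3) converge to $\rho\wedge1$ and $\rho$, where $\rho$ is the load. So $\bar\rho$ keeps this meaning up to absolute constants. In contrast with the finite-mean case, no finite number of servers can stabilise a queue with $\bar\rho>0$.

\begin{remark}
We have $\int_{[0,t]}\bG(t-x)\,U(dx)=\bG(t)+\E\, Q_\infty(t)$, so part (3) contains a key renewal theorem without regular variation. If $\E X=\infty$ and $f:[0,\infty)\to[0,\infty)$ is right-continuous and decreases to $0$, then $\int_{[0,t]}f(t-x)\,U(dx)\to0$ if and only if $\int_0^tf=o(a(t))$. \qed
\end{remark}

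\begin{example}\label{ex:erickson}
Let $\bF(t)\sim t^{-\alpha}$ and $\bG(t)\sim t^{-\alpha}/\log t$, with $0<\alpha<1$. Then $\bar\rho=0$, so the GI/GI/1 queue is empty at time $t$ with probability tending to one. On the other hand, Erickson's test \cite{Erickson} says here that $S'_n-S_n\to-\infty$ only if $\E\, u(Y)<\infty$, and this expectation is infinite. Hence $\sup_n(S'_n-S_n)=\infty$ a.s., and the waiting time of the $n$-th customer tends to infinity in probability.
\end{example}

\subsection{The restless queue}

For $0<s\le t$ define
\begin{align*}
\Theta_1(s,t)&=\Big(\frac{a(s)}{a(t)}-\frac st\Big)\Big(\frac{b(t)}{b(s)}-1\Big),\\
\Theta_2(s,t)&=\frac{s\,\P\{t<X\le t+s\}}{a(s)}\Big(1-\frac{b(s)}{b(t)}\Big).
\end{align*}
Both are non-negative.

\begin{theorem}\label{thm:restless}
Assume $\E X=\infty$. The following are equivalent.
\begin{enumerate}
\item The restless queue is stable.
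\item $L(t)$ converges in distribution.
\item $\P\{L(t)=0\}\to1$.
\item $\P\{g_t>g'_t\}\to0$, that is, the probability that an arrival has occurred since the last service epoch tends to zero.
\item $\displaystyle\lim_{s\to\infty}\ \sup_{t\ge s}\big(\Theta_1(s,t)+\Theta_2(s,t)\big)=0$.
\end{enumerate}
Each of these implies $\bar\rho=0$.
\end{theorem}

Informally, the queue is unstable when arbitrarily late windows of time can receive arrivals and no service. For a window of length $s$ at a time of order $t$, the factors involving $b$ reflect the chance of no service. The other two factors reflect two ways of receiving an arrival: by falling into a typical window, or by one long inter-arrival time that lands in a particular window.

\begin{corollary}\label{cor:rv}
If $\bF$ is regularly varying with index $-\alpha$, $0<\alpha<1$, then the restless queue is stable if and only if $b$ is slowly varying.

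In particular, let $X$ and $Y$ be Mittag-Leffler distributed with indices $\alpha_1,\alpha_2\in(0,1)$ and any scales. Then the restless queue is never stable, while the GI/GI/$c$ queue with $c<\infty$ is stable if and only if $\alpha_1<\alpha_2$.
\end{corollary}

The term $\Theta_2$ cannot be dropped. In fact no criterion that depends only on the asymptotics of $a$ and $b$ can exist.

\begin{example}\label{ex:atoms}
Let $\bG(t)=1\wedge t^{-1}$ and $n_k=\exp(2^k)$. Let $\P\{I=k\}=2^{-k}$ for $k\ge1$, and let $V$ be uniform on $(0,1)$ and independent of $I$. The inter-arrival times
\[
X=n_I\qquad\text{and}\qquad X^\circ=n_I\,(1+V/I)
\]
have asymptotically equivalent truncated means. The restless queue is unstable for $X$ and stable for $X^\circ$. See Appendix \ref{sec:B}.
\end{example}

\subsection{The age of a renewal process}

For $0\le s\le t$ let
\be\label{eq:K}
K(s,t)=\int_s^t\bF(y)\,du(y)=\int_s^t\kappa(y)\big(1-\kappa(y)\big)\frac{dy}y .
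\ee
By \eqref{eq:wald}, $K(0,t)\le\log u(t)$ is finite. The following bound underlies both stability theorems.

\begin{theorem}\label{thm:age}
For every law $F$ on $(0,\infty)$ and all $0\le s\le t$,
\[
\P\{A_t\le s\}\le\sqrt2\,\exp\big(-K(s,t)/40\big).
\]
\end{theorem}

We have not tried to optimise the constants. For a L\'evy measure $\Pi$ on $(0,\infty)$, define $a$, $u$, $D$, $\kappa$ and $K$ as above, with $\Pi((y,\infty))$ in place of $\bF(y)$.

\begin{corollary}\label{cor:kesten}
Let $\sigma$ be a subordinator without drift or killing, with infinite L\'evy measure $\Pi$. For $0<s<t$,
\[
\P\{\sigma\text{ visits }(t-s,t]\}\le\sqrt2\,\exp\big(-K(s,t)/40\big),
\]
and $K(s,t)\to\infty$ as $s\downarrow0$. In particular, a fixed $t>0$ is a.s.\ not in the closed range of $\sigma$.
\end{corollary}

The last assertion is due to Kesten \cite{Kesten}.

\section{The age of a renewal process}\label{sec:age}

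For fixed $t$ and $0\le s\le t$, put
\[
W(s)=\sum_{k\ge0}\bF(s+S_k)\,\mathbf 1\{s+S_k\le t\}.
\]
This is a non-increasing function of $s$. We show that it is of order one at the random point $s=A_t$, but is unlikely to be small at a deterministic $s$ for which $K(s,t)$ is large.

\begin{lemma}\label{lem:step}
For every $x>0$ we have $\E\exp\big(K(x,x+X)/20\big)\le\exp\big(\bF(x)/2\big)$.
\end{lemma}

\begin{proof}
Write $f=\bF(x)$ and $\Delta=K(x,x+X)$. If $f=0$ then $\Delta=0$, so assume $f>0$.

On $\{X\le x\}$ we have $\Delta\le f\,(u(x+X)-u(x))\le fX/a(x)\le1$. Hence
\[
\E\big(e^{\Delta/2}-1;\,X\le x\big)\le\E(\Delta;\,X\le x)\le f\kappa(x)\le f .
\]
On $\{X>x\}$ we use $\bF(y)\le f\wedge(1/u(y))$ for $y\ge x$, and $u(x+X)\le2u(X)$. They give
\[
\Delta\le\int_0^{2u(X)}(f\wedge w^{-1})\,dw\le1+\log^+\big(2fu(X)\big).
\]
Since $u$ is continuous and non-decreasing, \eqref{eq:wald} implies $\P\{u(X)>w\}\le1/w$. Therefore
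\[
\E\big(e^{\Delta/2};\,X>x\big)\le\sqrt e\,\Big(f+\int_1^\infty\P\{2fu(X)>z^2\}\,dz\Big)\le3\sqrt e\,f\le5f .
\]
Adding the two parts gives $\E(e^{\Delta/2}-1)\le5f$. By convexity, $e^{\Delta/20}-1\le(e^{\Delta/2}-1)/10$, and so $\E e^{\Delta/20}\le1+f/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:age}]
By continuity of $K$ we may assume $s>0$. By Lemma \ref{lem:step},
\[
\exp\Big(\frac1{20}K(s,s+S_n)-\frac12\sum_{k<n}\bF(s+S_k)\Big),\qquad n\ge0,
\]
is a positive supermartingale started from $1$. Stopping it at the first $n$ with $s+S_n>t$ gives
\be\label{eq:Ws}
\E e^{-W(s)/2}\le e^{-K(s,t)/20}.
\ee

Next, $A+S_k\le t$ if and only if $k\le N$. So by Lemma \ref{lem:rev},
\[
W(A)=\sum_{k=0}^N\bF(A+S_k)\ \stackrel{d}{=}\ \sum_{n=0}^N\bF(t-S_n).
\]
The last sum has mean $\sum_n\P\{S_n\le t<S_{n+1}\}=1$, whatever the value of $t$. Thus \eqref{eq:kac} applies with $M=1$, and
\be\label{eq:WA}
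\E e^{W(A)/2}\le2 .
\ee
On $\{A\le s\}$ we have $W(A)\ge W(s)$. The Cauchy--Schwarz inequality, \eqref{eq:Ws} and \eqref{eq:WA} now give
\[
\P\{A\le s\}\le\E e^{(W(A)-W(s))/4}\le\big(2e^{-K(s,t)/20}\big)^{1/2}. \qedhere
\]
\end{proof}

To apply the theorem we need a way to see that $K$ is large.

\begin{lemma}\label{lem:Klarge}
If $0<s\le r_1<R_1\le r_2<R_2\le\dots\le r_m<R_m\le t$, then
\[
\sum_{i=1}^m\Big(D(r_i,R_i)-\frac{a(r_i)}{a(R_i)}\Big)\le2K(s,t)+1 .
\]
The same holds for a L\'evy measure $\Pi$ in place of $F$.
\end{lemma}

\begin{proof}
Let $J(r,R)=\int_{(r,R]}u\,dF$. Integration by parts gives
\[
J(s,t)=K(s,t)+\kappa(t)-\kappa(s)\le K(s,t)+1.
\]
On the other hand, $J(r,R)\ge u(r)(\bF(r)-\bF(R))=D(r,R)-\kappa(r)$. Since $u'(y)=\E(X;X\le y)/a(y)^2$ and $a'=\bF$ almost everywhere,
\[
K(r,R)\ge\E(X;X\le r)\int_r^R\frac{a'(y)}{a(y)^2}\,dy=\kappa(r)\Big(1-\frac{a(r)}{a(R)}\Big)\ge\kappa(r)-\frac{a(r)}{a(R)} .
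\]
So the $i$-th term of the sum is at most $(J+K)(r_i,R_i)$, and $J+K$ is non-negative and additive over intervals. The total mass of $F$ was not used.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kesten}]
Let $\sigma^\e$ be the sum of the jumps of $\sigma$ that exceed $\e$. Its range is a renewal process, whose law is the normalised restriction of $\Pi$ to $(\e,\infty)$. The local index of this law converges pointwise to that of $\Pi$ as $\e\downarrow0$, so the corresponding integrals \eqref{eq:K} converge. There is no drift, so $\sigma^\e\uparrow\sigma$ at all times. If $\sigma$ visits $(t-s,t]$, then so does $\sigma^\e$ for all small $\e$. The bound follows from Theorem \ref{thm:age} and Fatou's lemma.

Because $\Pi$ is infinite, $u(0+)=0$; also $a(0+)=0$. For each $R$ there is therefore $r<R$ with $D(r,R)-a(r)/a(R)\ge1/2$. Lemma \ref{lem:Klarge} gives $K(0+,t)=\infty$. Finally, if $t$ is in the closed range, then the right-continuous path $\sigma$ visits $(t-s,t]$ for every $s>0$.
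\end{proof}

\section{The GI/GI/$c$ queue}\label{sec:fifo}

\subsection{Upper bounds}

Suppose that $Q_c(t)>0$ and that customer $n$ opened the current busy period. At least one server has worked throughout $[S_n,t]$, so $Y_n+\dots+Y_N>t-S_n$. The service times are i.i.d.\ and independent of the arrivals. Hence Lemma \ref{lem:rev} gives, for every $c$,
\be\label{eq:pi}
\P\{Q_c(t)>0\}\le\pi(t):=\P\{S'_k>A+S_{k-1}\text{ for some }1\le k\le N\}.
\ee
Given the arrivals, $Q_\infty(t)$ is a sum of independent Bernoulli variables with total mean
\[
\Lambda_t=\sum_{n=1}^N\bG(t-S_n)\ \stackrel d=\ \sum_{k=1}^N\bG(A+S_{k-1}).
\]

\begin{proposition}\label{prop:upper}
If $\E X=\infty$, then $\limsup_{t\to\infty}\pi(t)\le C\bar\rho$ and $\limsup_{t\to\infty}\E\Lambda_t\le C\bar\rho$, where $C$ is an absolute constant.
\end{proposition}

Fix $t$. For $0<s\le t$ and $y>0$ define
\[
\Phi_s(y)=\sup_{s\le x\le t}\,(N(x)+1)\Big(1\wedge\frac yx\Big),\qquad Z(s)=\int\Phi_s\,dF .
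\]
Both are non-increasing in $s$, and we define them at $s=0$ by monotone limits. The function $\Phi_s$ is non-decreasing and $\Phi_s(y)/y$ is non-increasing, so $\Phi_s$ is subadditive.

\begin{lemma}\label{lem:Z}
$\E Z(A_t)^2$ is bounded by an absolute constant.
\end{lemma}

\begin{proof}
Let $z>0$. Let $\nu_1,\nu_2,\dots$ be the successive numbers of steps that the walk $S$ needs in order to advance by more than $z$. They are i.i.d.\ copies of $N(z)+1$, and $N(jz)+1\le\nu_1+\dots+\nu_j$. Taking $j=\lceil x/z\rceil$ we get
\[
\sup_{x\ge z}\,(N(x)+1)\frac zx\le2\sup_{j\ge1}\frac{\nu_1+\dots+\nu_j}j .
\]
The averages form a reversed martingale. By Doob's inequality, \eqref{eq:kac} and \eqref{eq:wald}, the right-hand side has $L^4$ norm at most $2\cdot\frac43\cdot24^{1/4}\,U(z)\le12u(z)$.

For $z=(y\vee s)\wedge t$, the definition of $\Phi_s$ gives $\Phi_s(y)\le(1\wedge\frac yz)\sup_{x\ge z}(N(x)+1)\frac zx$. Therefore $\|\Phi_s(y)\|_4\le12\phi(y)$, where $\phi(y)=y/a(s)$ for $y\le s$ and $\phi(y)=u(y\wedge t)$ for $y\ge s$. By Minkowski's inequality,
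\be\label{eq:Z4}
\|Z(s)\|_4\le12\int\phi\,dF=12\int_0^\infty\bF\,d\phi=12\big(1+K(s,t)\big).
\ee
This extends to $s=0$ by monotone convergence.

Let $E_j=\{j\le K(A,t)<j+1\}$ for $j\ge0$. The function $K(\cdot,t)$ is continuous and non-increasing, so Theorem \ref{thm:age} gives $\P(E_j)\le\sqrt2e^{-j/40}$. On $E_j$ we have $Z(A)\le Z(s_j)$, where $s_j=\min\{s\ge0:K(s,t)\le j+1\}$ is deterministic. By \eqref{eq:Z4} and the Cauchy--Schwarz inequality,
\[
\E Z(A)^2\le\sum_{j\ge0}144\,(j+2)^2\big(\sqrt2e^{-j/40}\big)^{1/2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
We may assume $\bar\rho<\infty$. Then $\rho$ is bounded on $(0,\infty)$, and $\rho^*(s)=\sup_{x>s}\rho(x)$ decreases to $\bar\rho$.

For $1\le k\le N$, the point $x=A+S_{k-1}$ lies in $[A,t]$ and satisfies $N(x)+1\ge k$. Hence
\be\label{eq:Phik}
\Phi_A(y)\ge k\qquad\text{whenever }y>A+S_{k-1}.
\ee
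On the event in \eqref{eq:pi}, subadditivity then gives $\Phi_A(Y_1)+\dots+\Phi_A(Y_k)\ge k$ for some $k$. Given the arrivals, the maximal inequality for averages of i.i.d.\ variables bounds the probability of this by $\int\Phi_A\,dG$. Also by \eqref{eq:Phik}, the number of $k\in\{1,\dots,N\}$ with $A+S_{k-1}<y$ is at most $\Phi_A(y)$. Integrating against $G$ we conclude that
\be\label{eq:both}
\pi(t)\vee\E\Lambda_t\le\E\int\Phi_A\,dG .
\ee

It remains to replace $G$ by $F$. Let $s>0$ and let $\Phi_s^*$ be the least concave majorant of $\Phi_s$ on $[0,\infty)$, where $\Phi_s(0)=0$. Since $\Phi_s(x)\le\Phi_s(y)(1+x/y)$ for all $x,y>0$, we have $\Phi_s^*\le2\Phi_s$. Moreover $\Phi^*_s$ is linear on $[0,s]$ and constant on $[t,\infty)$. So $\Phi_s^*(y)=\int(y\wedge x)\,\mu(dx)$ for a finite measure $\mu$ on $[s,t]$, and
\[
\int\Phi_s\,dG\le\int b\,d\mu\le\rho^*(s)\int a\,d\mu=\rho^*(s)\int\Phi_s^*\,dF\le2\rho^*(s)Z(s).
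\]
This holds pathwise for all $s$, including $s=0$ by monotone convergence. By Lemma \ref{lem:Z}, the right-hand side of \eqref{eq:both} is at most $C\|\rho^*(A_t)\|_2$. This tends to $C\bar\rho$, because $A_t\to\infty$ in probability.
\end{proof}

\subsection{The proof of Theorem \ref{thm:fifo}}

\begin{proof}[Proof of part (3)]
The upper bounds are \eqref{eq:pi} and Proposition \ref{prop:upper}.

For the first lower bound let $n=\lfloor u(t)/2\rfloor$, so that $\P\{S_n>t\}\le na(t)/t\le1/2$. On $\{S_n\le t\}$ the single server works for at least $t\wedge S'_n$ units of time during $[0,2t]$. The inequality $1\wedge\sum y_i\ge1-\prod(1-y_i\wedge1)$ gives $\E(t\wedge S'_n)\ge t(1-e^{-n/v(t)})$. Hence
\[
\frac1{2t}\int_0^{2t}\P\{Q_1(y)>0\}\,dy\ge\frac14\big(1-e^{-n/v(t)}\big),\qquad\frac n{v(t)}\sim\frac{\rho(t)}2 .
\]
For the second, use $(1-e^{-1})(1\wedge z)\le1-e^{-z}\le1\wedge z$ to get
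\[
q\int_0^\infty e^{-qt}\,\E\Lambda_t\,dt=\E e^{-qX}\,\frac{1-\E e^{-qY}}{1-\E e^{-qX}}\ge\E e^{-qX}\,(1-e^{-1})\,\rho(1/q).
\]
Take the upper limit as $q\downarrow0$ and recall that $\E\, Q_\infty(t)=\E\Lambda_t$.
\end{proof}

\begin{proof}[Proof of parts (1) and (2)]
If $\bar\rho<\infty$, then $Q_\infty$ is stable by part (3). If $\bar\rho=0$, then $\P\{Q_c(t)=0\}\to1$ by \eqref{eq:pi} and Proposition \ref{prop:upper}. This implies convergence in distribution, which implies stability.

Conversely, suppose that $Q_c$ is stable for some $c\le\infty$. Then so is $Q_\infty\le Q_c$. Given the arrivals, $Q_\infty(t)$ has mean $\Lambda_t$ and variance at most $\Lambda_t$, so $\{\Lambda_t\}$ is tight as well. Choose $M$ with $\sup_t\P\{\Lambda_t>M\}\le1/2$. The terms of $\Lambda_t$ are at most $1$, so the strong Markov property gives
\[
\P\{\Lambda_t>j(M+1)\}\le2^{-j},\qquad j\ge1,\ t\ge0.
\]
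Thus $\{\Lambda_t\}$ is uniformly integrable, and $\bar\rho<\infty$ by part (3). This proves (2).

Now suppose in addition that $c<\infty$ and $\bar\rho>0$. By part (3) and uniform integrability, there are $\e>0$ and a sequence of times $t\to\infty$ with $\P\{\Lambda_t\ge\e\}\ge\e$. Fix $m$. All terms of $\Lambda_t$ are at most $\bG(A_t)$, which tends to $0$ in probability. So for large $t$ in the sequence, with probability at least $\e/2$, we have $\Lambda_t\ge\e$ and all terms are at most $\e/(4(m+c))$.

On this event, set aside the last $m$ customers. From the others we can form $c$ disjoint groups, each contributing at least $\e/(4c)$ to $\Lambda_t$. With conditional probability at least $(1-e^{-\e/(4c)})^c$, every group contains a customer $n$ with $S_n+Y_n>t$. These $c$ customers are all present at time $t$, so none of the last $m$ can have started service. Therefore
\[
\limsup_{t\to\infty}\P\{Q_c(t)\ge m\}\ge\frac\e2\big(1-e^{-\e/(4c)}\big)^c\qquad\text{for every }m,
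\]
which contradicts stability.
\end{proof}

\section{The restless queue}\label{sec:restless}

Throughout this section $\E X=\infty$. We argue along sequences, suppress their index, and pass to subsequences freely. We use three forms of $\Theta_1$:
\begin{align}
\Theta_1(s,t)&=\frac{a(s)}{a(t)}\Big(1-\frac{u(s)}{u(t)}\Big)\Big(\frac{b(t)}{b(s)}-1\Big)\label{eq:Ta}\\
&=\frac{v(s)}{v(t)}\Big(\frac{u(t)}{u(s)}-1\Big)\Big(1-\frac{b(s)}{b(t)}\Big)\label{eq:Tv}\\
&=\frac{\rho(t)}{\rho(s)}\Big(1-\frac{u(s)}{u(t)}\Big)\Big(1-\frac{b(s)}{b(t)}\Big).\label{eq:Tr}
\end{align}
Since $\rho=u/v=b/a$, we also have, for $s\le t$,
\be\label{eq:min}
\frac{\rho(t)}{\rho(s)}\le\Gamma(s,t):=\frac{u(t)}{u(s)}\wedge\frac{b(t)}{b(s)} .
\ee

\subsection{Two lemmas on windows}

The first lemma concerns the service gap that covers a fixed time.

\begin{lemma}\label{lem:gap}
For $0<s\le t$,
\[
\P\{Y_{N'(t)+1}>s\}\ge\frac14\Big(1-\frac{b(s)}{b(t)}\Big),\qquad\P\{A'_t>2s\}\le2\Big(\frac{b(t)}{b(s)}-1\Big).
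\]
\end{lemma}

\begin{proof}
Let $q=\P\{Y_{N'(t)+1}>s\}$ and $\e=1-b(s)/b(t)$; we may assume $\e>0$. Put $w_k=\bG(s+S'_k)\mathbf 1\{s+S'_k\le t\}$ and $W'=\sum_{k\ge0}w_k$. By Lemma \ref{lem:rev},
\[
q=\E\sum_{n=0}^{N'}\bG\big(s\vee(t-S'_n)\big)=\E\sum_{k=0}^{N'}\bG\big(s\vee(A'+S'_k)\big)\ge\E(W';\,A'\le s).
\]
Since $\bG$ is non-increasing, every path satisfies
\[
\e\, b(t)=\int_s^t\bG(y)\,dy\le\sum_{k\ge0}w_k\,(Y_{k+1}\wedge t).
\]
On $\{W'\le w\}$ this sum equals $\sum_kw_k\mathbf 1\{w_0+\dots+w_k\le w\}(Y_{k+1}\wedge t)$, whose expectation is at most $w\,b(t)$. So $\P\{W'\le w\}\le w/\e$. Also $\P\{A'>s\}\le q$. Consequently
\[
q\ge\int_0^\infty(1-q-w/\e)^+\,dw=\frac\e2(1-q)^2,
\]
which forces $q\ge\e/4$.

For the second bound, \eqref{eq:window} gives $\P\{js<A'\le(j+1)s\}\le U'(s)\bG(js)$. Sum over $j\ge2$ with $js<t$, using $U'(s)\le2s/b(s)$ and $s\bG(js)\le b(js)-b((j-1)s)$.
\end{proof}

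The second lemma bounds the chance of an arrival in a window, by looking at the step that approaches it.

\begin{lemma}\label{lem:hit}
Let $0<2r\le R$ and $2r<t$, and put $\omega=u(r)\sup_{y\ge R}\P\{y<X\le y+r\}$. Then
\[
\P\{A_t\le r\}\le D(r,R)+10\sqrt\omega .
\]
\end{lemma}

\begin{proof}
On $\{A\le r\}$, let $\xi$ be the step that takes $S$ from below $t-2r$ into $[t-2r,t]$. The reversal of Lemma \ref{lem:rev} turns $\xi$ into $X_{N(2r-A)+1}$, and here $r\le2r-A\le2r$.

If this last step is at most $R$, then so is $X_{N(r)+1}$, because it is either the same step or one that ends before time $2r$ or at it. By Lemma \ref{lem:D}(2),
\[
\P\{A\le r,\ \xi\le R\}\le D(r,R).
\]
Let $\lambda\ge1$ and choose $R_1\ge r$ with $u(R_1)=\lambda u(r)$. Again by reversal,
\[
\P\{A\le r,\ \xi>R_1\}\le U(2r)\bF(R_1)\le4/\lambda .
\]
Finally, a step with $R<\xi\le R_1$ starts from a renewal in $[t-2r-R_1,t-2r)$. The expected number of such renewals is at most $U(R_1)\le2\lambda u(r)$. Given its starting point, the step must lie in a prescribed closed interval of length $2r$. The part of that interval above $R$ is covered by three intervals $(y,y+r]$ with $y\ge R$. Hence
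\[
\P\{A\le r,\ R<\xi\le R_1\}\le6\lambda\omega .
\]
Note that $\omega\le1$. Take $\lambda=\omega^{-1/2}$, or let $\lambda\to\infty$ if $\omega=0$.
\end{proof}

\subsection{Necessity of the criterion}

The implications (3)$\Rightarrow$(2)$\Rightarrow$(1) in Theorem \ref{thm:restless} are immediate. Write $p(t)=\P\{g_t>g'_t\}=\P\{A_t<A'_t\}$.

\begin{proof}[Proof of (1)$\Rightarrow$(4)]
All customers who arrive in $(g'_t,t]$ are present at time $t$. By Lemma \ref{lem:rev}, their number has the law of $\#\{1\le k\le N:A+S_{k-1}<A'\}$. For $t\ge h$ this gives
\[
\P\{L(t)\ge m\}\ge p(t)-\P\{A<A'\le A+h\}-\P\{S_m>h\}.
\]
The middle term tends to $0$ by \eqref{eq:anti} and the independence of $A$ and $A'$. Let $t\to\infty$ and then $h\to\infty$. We obtain $\limsup_tp(t)\le\sup_t\P\{L(t)\ge m\}$ for every $m$, and stability gives $p(t)\to0$.
\end{proof}

\begin{proof}[Proof of (4)$\Rightarrow$(5)]
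By independence, for $0\le y<z$,
\be\label{eq:star}
\P\{\text{an arrival in }(y,z]\}\;\P\{\text{no service epoch in }(y,z]\}\le p(z).
\ee

\emph{Step 1.} We claim that if $s\le t\le y$, $t\to\infty$ and $b(s)\le(1-\e)b(t)$ for a fixed $\e>0$, then
\be\label{eq:nohit}
\P\{\text{an arrival in }(y,y+s]\}\to0 .
\ee
Suppose that this probability is at least $\gamma>0$. Let $z$ be a median of the first arrival in the interval, given that there is one. Since $U(\{z\})\to0$, each of $(y,z]$ and $(z,y+s]$ eventually contains an arrival with probability at least $\gamma/3$. By Lemma \ref{lem:gap}, the service gap covering $z$ is longer than $s$ with probability at least $\e/4$. In that case one of these two intervals contains no service epoch. By \eqref{eq:star}, $p(z)\vee p(y+s)\ge\gamma\e/24$, which contradicts (4).

\emph{Step 2: the term $\Theta_2$.} Suppose that $\Theta_2(s,t)\ge\e$ with $s\to\infty$. Both factors of $\Theta_2$ lie in $[0,1]$, so both are at least $\e$. The events $\{S_n\le s,\ t<X_{n+1}\le t+s\}$, $n\ge0$, are disjoint, and each produces an arrival in $(t,t+2s]$. Their total probability is $U(s)\P\{t<X\le t+s\}\ge\e$. This contradicts \eqref{eq:nohit} for $y=t$ or $y=t+s$.

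\emph{Step 3.} We claim that
\be\label{eq:caseA}
s\to\infty,\quad s\le t,\quad a(t)/a(s)\text{ bounded}\qquad\Longrightarrow\qquad\Gamma(s,t)\to1 .
\ee
Suppose that $\Gamma(s,t)$ stays away from $1$. From $a(s)\le\E(X;X\le t)+s\bF(t)$ we get
\[
D(t,t)\ge\frac{a(s)}{a(t)}-\frac st=\frac{a(s)}{a(t)}\Big(1-\frac{u(s)}{u(t)}\Big),
\]
which stays away from $0$. By Lemma \ref{lem:D}(3), $(t,2t]$ contains an arrival with probability at least some $\delta>0$. Hence $U((t,3t])\ge\delta U(t)\ge\delta u(t)$. Cover $(t,3t]$ by at most $3t/s$ intervals $(y,y+s]$ with $y\ge t$. By \eqref{eq:window}, one of them contains an arrival with probability at least
\[
\frac{\delta u(t)}{(3t/s)\,2u(s)}=\frac{\delta a(s)}{6a(t)} .
\]
This contradicts \eqref{eq:nohit}.

\emph{Step 4.} We claim that
\be\label{eq:caseB}
s\to\infty,\quad s\le t,\quad v(t)/v(s)\text{ bounded}\qquad\Longrightarrow\qquad\Gamma(s,t)\to1 .
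\ee
Suppose that $v(t)\le Mv(s)$ and that $\Gamma(s,t)$ stays away from $1$. By \eqref{eq:caseA} we must have $t/s\to\infty$. Put $t'=t/(4M)$, which eventually exceeds $s$. Then
\[
b(2t')\le\frac{2t'}{v(s)}\le\frac{2Mt'}{v(t)}=\frac{b(t)}2 .
\]
Applying \eqref{eq:caseA} to the pair $(t',t)$ gives $u(t)/u(t')\to1$. So $u(t')/u(s)$ stays away from $1$. By parts (1) and (3) of Lemma \ref{lem:D}, the interval $(s,2t']$ contains an arrival with probability bounded away from $0$.

On the other hand, $\bG(2t')\ge(b(t)-b(2t'))/t\ge1/(2v(t))$. The same interval therefore contains no service epoch with probability at least $U'(s)\bG(2t')\ge1/(2M)$. This contradicts \eqref{eq:star} and (4).

\emph{Step 5: the term $\Theta_1$.} Suppose that $\Theta_1(s,t)\ge\e$ with $s\to\infty$, where $0<\e<1$. By \eqref{eq:Ta}--\eqref{eq:Tr}, $\Gamma(s,t)\ge1+\e$ and $\rho(t)/\rho(s)\ge\e$. Let $s_0=s$, and let $s_{i+1}$ be the first point with $\Gamma(s_i,s_{i+1})=1+\e$. Let $s_j$ be the last of these points in $[s,t]$; then $j\ge1$.

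By \eqref{eq:min}, $\rho(t)/\rho(s_j)\le2$, so $\rho(s_j)/\rho(s_0)\ge\e/2$. Since $\e/2<1$, some $i<j$ has $\rho(s_{i+1})/\rho(s_i)\ge\e/2$. Over $[s_i,s_{i+1}]$ one of $b$ and $u$ grows by the factor $1+\e$ exactly. Hence one of $a=b/\rho$ and $v=u/\rho$ grows by a factor at most $4/\e$. This contradicts \eqref{eq:caseA} or \eqref{eq:caseB}.
\end{proof}

\subsection{Sufficiency of the criterion}

In this subsection we assume condition (5) of Theorem \ref{thm:restless}. We first prove the last assertion of the theorem.

\begin{lemma}\label{lem:rho}
$\bar\rho=0$.
\end{lemma}

\begin{proof}
This is clear if $b$ is bounded. Otherwise take $s_0$ such that $\Theta_1(s,t)\le1/8$ for all $t\ge s\ge s_0$, and let $s_{i+1}$ be the first point with $\Gamma(s_i,s_{i+1})=2$. Then $s_{i+1}\ge2s_i$, and $\rho(s_{i+1})\le\rho(s_i)/2$ by \eqref{eq:Tr}. By \eqref{eq:min}, $\rho\le2\rho(s_i)$ on $[s_i,s_{i+1}]$.
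\end{proof}

\begin{lemma}\label{lem:macro}
Let $t\to\infty$ along a sequence on which $\P\{g_t>\delta_0t\}$ stays away from $0$, for some $\delta_0>0$. Then $b(\delta t)/b(t)\to1$ for every $\delta\in(0,1)$.
\end{lemma}

\begin{proof}
We may assume $\delta\le\delta_0$. By Lemma \ref{lem:D}, $1-u(\delta t)/u(2t)$ stays away from $0$. Also $a(\delta t)/a(2t)\ge\delta/2$. Since $\Theta_1(\delta t,2t)\to0$, \eqref{eq:Ta} gives $b(2t)/b(\delta t)\to1$.
\end{proof}

The next two lemmas show that the last service epoch comes well after the last arrival. The first is the heart of the proof.

\begin{lemma}\label{lem:late}
If $t\to\infty$, $s\le t/2$ and $\P\{A_t\le s\}\ge\gamma>0$, then $\P\{A'_t>s/2\}\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:anti}, $s\to\infty$. Put $r_0=s/4$. By Lemma \ref{lem:gap} it suffices to show that $b(t)/b(r_0)\to1$. Suppose instead that $b(t)/b(r_0)\ge e^{2\eta}$ for a fixed $\eta>0$.

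One of the four quarters of $[t-s,t]$ contains an arrival with probability at least $\gamma/4$. Its right endpoint $t_1\in[t/2,t]$ satisfies $\P\{A_{t_1}\le r_0\}\ge\gamma/4$. By Theorem \ref{thm:age},
\be\label{eq:Kbound}
K(r_0,t_1)\le40\log(4\sqrt2/\gamma).
\ee
By Lemma \ref{lem:macro}, $b(\delta t)/b(t)\to1$ for every $\delta\in(0,1)$. In particular $b(t_1)\ge e^\eta b(r_0)$ eventually. Fix an integer $m$ and choose $r_0<r_1<\dots<r_{2m}\le t_1$ with
\[
b(r_i)=e^{i\eta/(2m)}\,b(r_0).
\]
Since $b(r_{2m-1})\le e^{-\eta/(2m)}b(t)$, we have $r_{2m-1}/t\to0$.

Let $0\le i\le2m-2$. Apply Lemma \ref{lem:hit} at time $t_1$, with $r=r_i$ and $R=2r_{i+1}$. For $y\ge R$ we have $1-b(r_i)/b(y)\ge1-e^{-\eta/(2m)}$, so the condition on $\Theta_2$ gives $\omega\to0$. As $\P\{A_{t_1}\le r_i\}\ge\gamma/4$, we obtain
\[
D(r_i,2r_{i+1})\ge\gamma/4-o(1).
\]
By Lemma \ref{lem:D}(1), $u(4r_{i+1})/u(r_i)$ stays away from $1$. So does $b(4r_{i+1})/b(r_i)$. Since $\Theta_1(r_i,4r_{i+1})\to0$, \eqref{eq:Ta} forces $a(r_i)/a(4r_{i+1})\to0$. Hence
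\[
a(r_i)/a(2r_{i+1})\to0\qquad\text{and}\qquad r_{i+1}/r_i\to\infty .
\]
The $m$ intervals $[r_i,2r_{i+1}]$, $i=0,2,\dots,2m-2$, are thus eventually disjoint and contained in $[r_0,t_1]$. Lemma \ref{lem:Klarge} gives
\[
2K(r_0,t_1)+1\ge m\gamma/4-o(1).
\]
For large $m$ this contradicts \eqref{eq:Kbound}.
\end{proof}

\begin{lemma}\label{lem:early}
If $t\to\infty$, $0<r\le t/2$ and $\P\{g_t\ge r\}\ge\gamma>0$, then $\P\{g'_t<3r/2\}\to0$.
\end{lemma}

\begin{proof}
If $r/t$ stays away from $0$, then Lemmas \ref{lem:macro} and \ref{lem:gap} give $\P\{A'_t>t/4\}\to0$. This suffices, because $3r/2\le3t/4$.

Now let $r/t\to0$, and suppose that $\P\{g'_t<3r/2\}$ stays away from $0$. Eventually
\[
\P\{g'_t<3r/2\}\le U'(3r/2)\,\bG(t/2)\le\frac{2v(3r/2)}{v(t/2)}\le24\,\frac{v(r/2)}{v(2t)},
\]
so $v(r/2)/v(2t)$ stays away from $0$. It follows that $r\to\infty$ and $b(r/2)/b(2t)\to0$. Since $\Theta_1(r/2,2t)\to0$, \eqref{eq:Tv} gives $u(2t)/u(r/2)\to1$. By Lemma \ref{lem:D}, $\P\{g_t>r/2\}\to0$, a contradiction.
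\end{proof}

\begin{proof}[Proof of (5)$\Rightarrow$(3)]
Fix $\gamma\in(0,1)$ and let $s=\min\{x:\P\{A\le x\}\ge\gamma\}$. If $s>t/2$, then $\P\{A\le t/2\}\le\gamma$. Otherwise Lemma \ref{lem:late} applies. In both cases
\[
\P\{A\le t/2,\ A'>A/2\}\le\gamma+o(1).
\]
Similarly, let $r=\max\{x\le t/2:\P\{g\ge x\}\ge\gamma\}$, which is positive for large $t$. Then $\P\{r<g<t/2\}\le\gamma$, and Lemma \ref{lem:early} gives
\[
\P\{g<t/2,\ g'<3g/2\}\le\gamma+o(1).
\]
Since $\gamma$ is arbitrary and $A-A'=g'-g$, with probability tending to one we have
\be\label{eq:good}
A-A'\ge A/2\qquad\text{or}\qquad\big(g<t/2\ \text{ and }\ A-A'\ge g/2\big).
\ee

If $L(t)>0$, then by \eqref{eq:L} some interval $(y,t]$ contains $j$ service epochs and more than $j$ arrivals. Then $j<N$, $j\le N'$ and $t-S_{N-j}<t-S'_{N'-j}$. Apply Lemma \ref{lem:rev} to the two independent processes, and then \eqref{eq:good}:
\begin{align*}
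\P\{L(t)>0\}&\le\P\{A+S_j<A'+S'_j\text{ for some }0\le j<N\}\\
&\le\P\{2S'_j>A+S_{j-1}\text{ for some }1\le j\le N\}+\P\{S'_N>g/2\}+o(1).
\end{align*}
The first term is $\pi(t)$ from \eqref{eq:pi} for the service times $2Y_i$, whose truncated mean is at most $2b$. It tends to $0$ by Lemma \ref{lem:rho} and Proposition \ref{prop:upper}.

For the second term, fix $\e<1/2$ and choose $x$ with $u(x)=\e u(t)$. Then $x<t/2$ and $x\to\infty$. We have
\[
\P\{g\le x\}\le U(x)\bF(t/2)\le4\e .
\]
Since $N$ is independent of the $Y_i$, Markov's inequality for the steps $Y_i\wedge(x/2)$ gives
\[
\P\{S'_N>x/2\}\le U(t)\,\frac{b(x/2)}{x/2}\le\frac{4u(t)}{v(x)}=\frac{4\rho(x)}\e\to0 .
\]
As $\e$ is arbitrary, $\P\{L(t)>0\}\to0$. This completes the proof of Theorem \ref{thm:restless}.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:D}}\label{sec:A}

\begin{proof}
(1) The lower bound is $\bF(t)\le1/u(t)$. For the upper bound, $a(2t)\le a(t)+t\bF(t)$ gives
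\[
\frac{u(s)}{u(2t)}\le\frac12\Big(\frac{u(s)}{u(t)}+u(s)\bF(t)\Big)\le1-\frac{D(s,t)}2 .
\]

(2) If $g_t>s$, the step that crosses $s$ ends by time $t$. Since $t\ge s$, a step that starts in $[0,s]$ and exceeds $t$ is the crossing step. So $\P\{X_{N(s)+1}>t\}=U(s)\bF(t)\ge u(s)\bF(t)$.

(3) Let $\mu=\E(X\wedge s;X\le t)\ge\e a(s)$ and $n=\lceil4s/\mu\rceil\le5u(s)/\e$. Since $u\ge1$, we have $1-\bF(t)\ge D(s,t)\ge\e$. Hence the first $n$ steps are all at most $t$ with probability
\[
(1-\bF(t))^n\ge e^{-n\bF(t)/\e}\ge e^{-5/\e^2}.
\]
Given this event, $\sum_{i\le n}X_i\wedge s$ has mean $M\ge4s$ and variance at most $sM$. By Chebyshev's inequality it exceeds $s$ with probability at least $1-sM/(M-s)^2\ge5/9$. Then $S$ crosses $s$ by a step of size at most $t$, and lands in $(s,s+t]$.
\end{proof}

\section{Proofs of Corollary \ref{cor:rv} and Example \ref{ex:atoms}}\label{sec:B}

We use the following bounds, which come from \eqref{eq:Ta}, \eqref{eq:Tr} and \eqref{eq:wald}:
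\be\label{eq:crude}
\Theta_1(s,t)\vee\Theta_2(s,t)\le\frac{b(t)}{b(s)}-1,\qquad\Theta_1(s,t)\le\frac{\rho(t)}{\rho(s)},\qquad\Theta_2(s,t)\le\frac{u(s)}{u(t)} .
\ee

\begin{proof}[Proof of Corollary \ref{cor:rv}]
By Karamata's theorem \cite{BGT}, $a$ and $u$ are regularly varying with indices $1-\alpha$ and $\alpha$. So
\[
\Theta_1(s,2s)=\big(2^{\alpha-1}-\tfrac12+o(1)\big)\big(b(2s)/b(s)-1\big).
\]
Stability therefore forces $b(2s)/b(s)\to1$, and the monotone function $b$ is slowly varying.

Conversely, let $b$ be slowly varying and let $s\to\infty$. If $t/s$ is bounded, the first bound in \eqref{eq:crude} tends to $0$. If $t/s\to\infty$, the other two tend to $0$ by Potter's bounds \cite{BGT}, because $\rho$ and $1/u$ have negative indices.

A Mittag-Leffler tail of index $\alpha<1$ is asymptotic to a constant multiple of $t^{-\alpha}$. So in this case $b$ has index $1-\alpha_2>0$, and $\rho(t)$ is asymptotic to a positive multiple of $t^{\alpha_1-\alpha_2}$. The last claim follows from Theorem \ref{thm:fifo}.
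\end{proof}

\begin{proof}[Verification of Example \ref{ex:atoms}]
Here $b(t)=1+\log t$ for $t\ge1$. For $n_k\le t<n_{k+1}$,
\[
a(t)=\sum_{j\le k}2^{-j}n_j+2^{-k}t\in[\,2^{-k}t,\ 3\cdot2^{-k}t\,].
\]
Thus $\E X=\infty$ and $u(t)$ is of order $\log t$. From $X\le X^\circ\le(1+1/I)X$ we see that the truncated means of $X$ and $X^\circ$ are asymptotically equivalent. For both laws $\rho(t)$ is of order $(\log t)^2/t$. By \eqref{eq:crude}, considering separately bounded $t/s$ and $t/s\to\infty$, both laws satisfy the condition on $\Theta_1$.

For $X$, take $s=n_{k-1}$ and $t=n_k-1$. Then $u(s)\P\{t<X\le t+s\}\ge1/6$ and $b(s)/b(t)\to1/2$. So the condition on $\Theta_2$ fails.

The variable $X^\circ$ has a density, which is at most $2/y$ at the point $y$. Fix $\e>0$. If $b(s)>(1-\e)b(t)$, then $\Theta_2(s,t)\le\e$. Otherwise $s\le t^{1-\e}$, and $\Theta_2(s,t)=O(t^{-\e}\log t)$. So the condition on $\Theta_2$ holds.
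\end{proof}

\begin{thebibliography}{99}

\bibitem{Andrew} P. Andrew. A proof from `first principles' of Kesten's result for the probabilities with which a subordinator hits points. \emph{Electron. Commun. Probab.} 11 (2006), 58--63.

\bibitem{AC} G. Ascione and L. Caputo. Scaling limits for some Mittag-Leffler queues. arXiv:2602.16521, 2026.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{Borovkov} A. A. Borovkov. \emph{Stochastic Processes in Queueing Theory}. Springer, 1976.

\bibitem{Bretagnolle} J. Bretagnolle. R\'esultats de Kesten sur les processus \`a accroissements ind\'ependants. In \emph{S\'eminaire de Probabilit\'es V}, Lecture Notes in Math. 191, Springer, 1971, 21--36.

\bibitem{BGS} J. Butt, N. Georgiou and E. Scalas. Queuing models with Mittag-Leffler inter-event times. arXiv:2211.13127, 2022.

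\bibitem{CD} F. Caravenna and R. Doney. Local large deviations and the strong renewal theorem. \emph{Electron. J. Probab.} 24 (2019), paper no. 72.

\bibitem{Erickson} K. B. Erickson. The strong law of large numbers when the mean is undefined. \emph{Trans. Amer. Math. Soc.} 185 (1973), 371--381.

\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II. Second edition, Wiley, 1971.

\bibitem{GSV} N. Georgiou, E. Scalas and V. Vysotsky. A restless time-fractional multiclass queue. arXiv:2510.18461, 2025.

\bibitem{IMM} A. Iksanov, A. Marynych and M. Meiners. Limit theorems for renewal shot noise processes with eventually decreasing response functions. \emph{Stochastic Process. Appl.} 124 (2014), 2132--2170.

\bibitem{Kesten} H. Kesten. Hitting probabilities of single points for processes with stationary independent increments. \emph{Mem. Amer. Math. Soc.} 93 (1969).

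\bibitem{KW} J. Kiefer and J. Wolfowitz. On the theory of queues with many servers. \emph{Trans. Amer. Math. Soc.} 78 (1955), 1--18.

\bibitem{Lindley} D. V. Lindley. The theory of queues with a single server. \emph{Proc. Cambridge Philos. Soc.} 48 (1952), 277--289.

\end{thebibliography}

\end{document}
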